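\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{maintheorem}[assumption]{Main theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hf}{\hat{\mathbf{f}}}
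\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\sg}{\bar{\sigma}_g}
\newcommand{\softmax}{\operatorname{softmax}}

\title{\bfseries A Short Convergence Proof of the Softmax Weighted\\
Switching Gradient Method for Distributed Stochastic\\
Minimax Optimization with Stochastic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the high-probability guarantee of \citet{luo2026softmax} for the \emph{Softmax-Weighted Switching Gradient} method, with partial participation and any number of local updates. After a deterministic shift of the local iterates, a client's whole run satisfies the same exponential-moment inequality as one stochastic subgradient step. Client drift therefore never has to be estimated, and one application of Markov's inequality accounts for all gradient noise. We recover the theorem with its stated constants, and obtain a smaller optimization error that does not grow with the number of local updates. We also show that the separately tuned single-update version of the theorem is false as printed, and prove it with one constant changed from $1$ to $5/4$.
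\end{abstract}

\section{Introduction}\label{sec:intro}

Worst-case Federated Learning (FL) asks for one model that performs well on each of $n$ clients \citep{mohri2019}. When every client also brings a constraint, the problem is
\begin{equation}\tag{$\dagger$}\label{eq:problem}
\min_{\bw\in\Theta}\ F(\bw):=\max_{i\in\calI}f_i(\bw)
\qquad\text{s.t.}\qquad
G(\bw):=\max_{i\in\calI}g_i(\bw)\le0,
\end{equation}
where $\calI=\{1,\dots,n\}$ and the functions can only be sampled. \citet{luo2026softmax} solve \eqref{eq:problem} by combining the switching rule of \citet{polyak1967} with softmax weights over the participating clients. Their main theorem bounds the optimality gap and the constraint violation with high probability. Its proof, the only one we know, spends most of its effort on three difficulties.

\paragraph{Drift of the local iterates.}
The guarantee concerns the server's iterates, but the subgradients are taken along the clients' trajectories. The original proof bounds the discrepancy through a five-term decomposition and Abel summation.

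\paragraph{Accumulation of gradient noise.}
That decomposition leaves four different sums of noise terms, and each needs its own concentration argument.

\paragraph{Averaging over a random set of rounds.}
The rounds that enter the output depend on which clients were sampled. For the objective, the original proof handles this by a union bound over a family of supermartingales, one for each subset of rounds.

\medskip
One change of variable removes the first two difficulties. Suppose a client takes $E$ steps $\bx_0,\dots,\bx_E$ of size $\gamma$ on a convex function $h$. We follow
\[
\by_\tau:=\bx_\tau-(E-\tau)\gamma\nabla h(\bx_0),
\]
the point where the client would finish if all its remaining steps used $\nabla h(\bx_0)$. This sequence starts at an exact subgradient step of size $\gamma E$ and ends at the client's actual output. Apart from the fresh noise, its squared distance to the solution grows at each step by at most a \emph{deterministic} amount, however far $\bx_\tau$ is from $\bx_0$. The third difficulty disappears for the objective once its sampling error, which is nonnegative, is charged to all rounds. Appendix~\ref{sup:related} discusses earlier work and credits the ingredients we borrow.

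\subsection{Contributions}
\begin{itemize}
\item \textbf{A Two-Lemma Proof:} We prove the general guarantee of \citet[Main theorem~4.10]{luo2026softmax}, together with its full-participation case (their Main theorem~4.7). The proof occupies Appendices~\ref{sup:lemma} and~\ref{sup:proof} and quotes no concentration inequality beyond Markov's.
\item \textbf{Local Updates without a Drift Bound:} Lemma~\ref{lem:local} gives $E$ local steps the same bound as one step that is $E$ times longer and uses a batch $E$ times larger. The term $E/\sqrt{6K}$ of the original tolerance is thus unnecessary.
\item \textbf{A Corrected Single-Update Constant:} Their Main theorem~4.6 treats full participation and $E=1$ with a different step size and tolerance. We give a counterexample to it and a corrected version (Appendix~\ref{sup:single}).
\end{itemize}

\section{Problem Setup}\label{sec:setup}

\textbf{Problem Formulation.}
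The set $\Theta\subset\R^d$ is compact and convex. Client $i$ draws data from a distribution $\calD_i$, and its functions are $f_i(\bw)=\E_{\zeta\sim\calD_i}f_i(\bw,\zeta)$ and $g_i(\bw)=\E_{\zeta\sim\calD_i}g_i(\bw,\zeta)$. We fix a solution $\bw^*$ of \eqref{eq:problem}. Thus $f_i(\bw^*)\le F(\bw^*)$ and $g_i(\bw^*)\le0$ for all $i$.

\medskip\noindent\textbf{Notations.}
Norms are Euclidean, and $[K]:=\{0,\dots,K-1\}$. For $h\in\{f_i,g_i\}$, we write $\nabla h(\bw)$ for a selected subgradient and $\nabla h(\bw,\zeta)$ for its one-sample estimate. A \emph{batch estimate} is the mean of one-sample estimates over fresh independent samples from $\calD_i$, with $B_\zeta$ samples for a value and $B_g$ for a subgradient. The vector $\softmax(\ba)$ has entries $e^{a_i}/\sum_je^{a_j}$.

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg:main} is the method of \citet{luo2026softmax}. We write $h_{k,i}$ for the function that client $i$ works on in round $k$, and $\pi_{k,i}$ for its weight. All their guarantees take $\eta=\gamma E$, in which case the server forms a convex combination of the clients' outputs:
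\begin{equation}\label{eq:average}
\bw_{k+1}=\sum_{i\in\calI_k}\pi_{k,i}\,\bw^{(i)}_{k,E}.
\end{equation}

\begin{algorithm}[ht]
\caption{Softmax-Weighted Switching Gradient ($m\le n$ participants, $E\ge1$ local updates)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bw_0\in\Theta$, step sizes $\eta,\gamma$, threshold $\lambda$, softmax parameter $\alpha$; set $\calS\gets\emptyset$
\FOR{$k\in[K]$}
\STATE draw a uniform $m$-element subset $\calI_k\subseteq\calI$, independently of the past
\STATE collect batch estimates $\hf_k$ of $(f_i(\bw_k))_{i\in\calI_k}$ and $\hg_k$ of $(g_i(\bw_k))_{i\in\calI_k}$
\STATE $\bp_k\gets\softmax(\alpha\hf_k)$, \quad $\bq_k\gets\softmax(\alpha\hg_k)$
\IF{$\langle\bq_k,\hg_k\rangle\le\lambda$}
\STATE add $k$ to $\calS$; set $\bpi_k\gets\bp_k$ and $h_{k,i}\gets f_i$ for $i\in\calI_k$
\ELSE
\STATE set $\bpi_k\gets\bq_k$ and $h_{k,i}\gets g_i$ for $i\in\calI_k$
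\ENDIF
\STATE each $i\in\calI_k$ starts from $\bw^{(i)}_{k,0}=\bw_k$ and, for $\tau\in[E]$, sets\\
\qquad $\bw^{(i)}_{k,\tau+1}\gets\bw^{(i)}_{k,\tau}-\gamma\cdot\big(\text{batch estimate of }\nabla h_{k,i}(\bw^{(i)}_{k,\tau})\big)$
\STATE $\bw_{k+1}\gets\bw_k-\frac{\eta}{\gamma E}\sum_{i\in\calI_k}\pi_{k,i}\big(\bw_k-\bw^{(i)}_{k,E}\big)$
\ENDFOR
\STATE \textbf{Output:} $\overline{\bw}_K\gets|\calS|^{-1}\sum_{k\in\calS}\bw_k$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

The hypotheses are those of \citet{luo2026softmax}. They apply to every $i\in\calI$, $h\in\{f_i,g_i\}$ and $\bw\in\Theta$, with $\zeta\sim\calD_i$ and positive constants $D,L,\sigma_\zeta,\sigma_g,\sigma$.

\begin{assumption}[Convexity]\label{as:convex}
The function $h$ is convex.
\end{assumption}

\begin{assumption}[Diameter]\label{as:diam}
The set $\Theta$ has diameter at most $D$.
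\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
The function $h$ is $L$-Lipschitz. As in the original analysis, this is understood to give $\|\nabla h(\bw)\|\le L$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Values]\label{as:value}
$\E\,h(\bw,\zeta)=h(\bw)$ and $\E\exp\big(|h(\bw,\zeta)-h(\bw)|^2/\sigma_\zeta^2\big)\le2$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Gradients]\label{as:grad}
$\E\,\nabla h(\bw,\zeta)=\nabla h(\bw)$ and $\E\exp\big(\|\nabla h(\bw,\zeta)-\nabla h(\bw)\|^2/\sigma_g^2\big)\le2$.
\end{assumption}

\begin{assumption}[Relative Gap; needed only if $m<n$]\label{as:gap}
The gaps of a uniformly random client are stochastically dominated by $\mathrm{Unif}[0,\sigma]$. That is, for each $t>0$, at most $n(1-t/\sigma)_+$ clients satisfy $F(\bw)-f_i(\bw)\ge t$, and likewise for $G(\bw)-g_i(\bw)$.
\end{assumption}

\begin{remark}
Algorithm~\ref{alg:main} has no projection and its oracles are defined on $\Theta$, so it presupposes that the queried points lie in $\Theta$. The original proof relies on this when it uses $\|\bw_k-\bw^*\|\le D$ (its Step~1.5), and we adopt the same convention. The convention can be dropped if Assumptions~\ref{as:convex}, \ref{as:lip} and~\ref{as:grad} hold on $\R^d$ and the server projects $\bw_{k+1}$ onto $\Theta$. Our proof covers that variant unchanged, because it applies the diameter bound only to the server's iterates and projection cannot increase $\|\bw_{k+1}-\bw^*\|$.
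\end{remark}

Define the effective variance, the participation ratio, the sampling scale and the fraction of accepted rounds by
\[
\sg^2:=\frac{\sigma_g^2/B_g}{L^2E},\qquad r:=\frac mn,\qquad
C:=\frac{\sigma}{|\ln(1-r)|\,n}\quad(C:=0\text{ if }m=n),\qquad
\kappa:=\frac{|\calS|}{K}.
\]

\begin{maintheorem}[Convergence Guarantee of Algorithm~\ref{alg:main}]\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:gap} hold, let $\delta\in(0,1)$ and $\eta>0$, and let
\begin{align}
\epsilon'&\ \ge\ \frac{D^2}{\eta K}+\eta L^2(1+\sg^2)+4DL\sg\sqrt{\frac{\ln(4/\delta)}{K}},\label{eq:epsprime}\\
\epsilon&\ \ge\ \underbrace{\vphantom{\sqrt{\frac{(K)}{B_\zeta}}}\epsilon'}_{\text{optimization}}
+\underbrace{4\sigma_\zeta\sqrt{\frac{2\ln(12Km/\delta)}{B_\zeta}}}_{\text{estimation}}
+\underbrace{\vphantom{\sqrt{\frac{(K)}{B_\zeta}}}4C\ln\frac{32}{\delta}}_{\text{sampling}}.\label{eq:eps}
\end{align}
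Run Algorithm~\ref{alg:main} with $\gamma=\eta/E$, $\lambda=\epsilon/2$ and $\alpha\ge2\ln m/\epsilon'$. With probability at least $1-\delta$, the set $\calS$ is nonempty and
\[
F(\overline{\bw}_K)-F(\bw^*)\le\epsilon,\qquad
G(\overline{\bw}_K)\le\epsilon+4C\ln\frac1{2\kappa}.
\]
\end{maintheorem}

\begin{remark}[The original constants]
\citet{luo2026softmax} choose $\eta=D/(L\sqrt{8K})$ and
\[
\epsilon'=\frac{DL}{\sqrt{K/32}}\left[1+2\sg^2\Big(3+\frac{8\ln(8/\delta)}{K}\Big)+\sg\sqrt{8\ln(8/\delta)}\Big(1+\frac{E}{\sqrt{6K}}\Big)\right].
\]
For this $\eta$, the right side of \eqref{eq:epsprime} equals
\[
\frac{DL}{\sqrt{K/32}}\left[\frac9{16}+\frac{\sg^2}{16}+\sg\sqrt{\tfrac12\ln(4/\delta)}\right],
\]
which is smaller term by term. In their Main theorem~4.10, $\epsilon$ is the right side of \eqref{eq:eps} with $24$ in place of $12$. In their Main theorem~4.7, it is the right side of \eqref{eq:eps} with $m=n$. Both results are therefore instances of Main theorem~\ref{thm:main}. This includes the range $\kappa>1/2$, where the extra term in the bound on $G$ is negative.
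\end{remark}

\begin{table}[ht]
\centering
\caption{What each proof of the partial-participation guarantee uses.}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{luo2026softmax} & This paper\\
\midrule
Local updates & five-term decomposition, Abel summation & one shifted sequence\\
Gradient noise & four tail bounds, one of them sub-gamma & one use of Markov's inequality\\
Value noise & averaging lemma, maximal inequality & Lemma~\ref{lem:noise} again, union bound\\
Client sampling & Markov, Jensen, union bound over sets of rounds & Markov, Jensen\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For convex Lipschitz functions, a round of local stochastic updates can be analyzed as one stochastic subgradient step. This reduces the guarantee for the Softmax-Weighted Switching Gradient method to the classical switching argument with three additive errors. The reduction (Step~1 of Appendix~\ref{sup:proof}) uses nothing about softmax, so it applies to any rule that fixes the clients' functions and convex weights before the gradient samples of the round are drawn.

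\appendix
\section*{Appendices}
Appendix~\ref{sup:lemma} proves the two lemmas, and Appendix~\ref{sup:proof} deduces Main theorem~\ref{thm:main} from them. Appendix~\ref{sup:single} treats the single-update constant. Appendix~\ref{sup:related} covers related work.

\section{Lemmas Used in Proofs}\label{sup:lemma}

\begin{lemma}[Adding a Batch of Noise]\label{lem:noise}
Let $\bz$ be the mean of $B$ independent centered random vectors $\bz_b$ with $\E\exp(\|\bz_b\|^2/s^2)\le2$, and put $\nu:=s^2/B$. For every fixed vector $\bx$ and every $u>0$,
\[
\E\exp\frac{\|\bx+\bz\|^2}{u+4\nu}\ \le\ \exp\frac{\|\bx\|^2+\nu}{u}.
\]
\end{lemma}

\begin{lemma}[Local Updates as a Single Step]\label{lem:local}
Let $\bx_0=\bw,\bx_1,\dots,\bx_E$ be the local iterates of client $i$ on $h\in\{f_i,g_i\}$, started at a fixed point $\bw$. Put $\eta:=\gamma E$ and $V:=\eta^2L^2\sg^2$. Under Assumptions~\ref{as:convex}, \ref{as:lip} and~\ref{as:grad}, for every $u>0$,
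\[
\E\exp\frac{\|\bx_E-\bw^*\|^2}{u+4V}\ \le\
\exp\frac{\|\bw-\bw^*\|^2-2\eta\,[h(\bw)-h(\bw^*)]+\eta^2L^2+V}{u}.
\]
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:noise}]
First let $B=1$, and rescale so that $\nu=1$. For every vector $\ba$,
\begin{equation}\label{eq:mgf}
\E e^{\langle\ba,\bz\rangle}\le e^{\|\ba\|^2}.
\end{equation}
Indeed, if $\|\ba\|\le1$, then $e^t\le t+e^{t^2}$ and Jensen's inequality bound the left side by $\E e^{\|\ba\|^2\|\bz\|^2}\le2^{\|\ba\|^2}$. If $\|\ba\|>1$, then $\langle\ba,\bz\rangle\le\|\ba\|^2/4+\|\bz\|^2$ bounds it by $2e^{\|\ba\|^2/4}\le e^{\|\ba\|^2}$.

Put $v:=u+4$. H\"older's inequality and \eqref{eq:mgf} give
\[
\E\exp\frac{\|\bz\|^2+2\langle\bx,\bz\rangle}{v}
\le2^{1/v}\Big(\E\exp\frac{2\langle\bx,\bz\rangle}{v-1}\Big)^{\frac{v-1}{v}}
\le2^{1/v}\exp\frac{4\|\bx\|^2}{v(v-1)}
\le\exp\Big(\frac1u+\frac{4\|\bx\|^2}{uv}\Big).
\]
Multiplying by $e^{\|\bx\|^2/v}$ proves the case $B=1$, since $\frac1v+\frac4{uv}=\frac1u$.

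For general $B$, integrate out the summands $\bz_b/B$ one at a time. The case just proved applies to each with parameter $\nu/B$. Each step lowers the denominator by $4\nu/B$ and costs a factor of at most $e^{\nu/(Bu)}$.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:local}]
Translate so that $\bw^*=0$, and set
\[
\ba:=\nabla h(\bw),\qquad \bd_\tau:=\nabla h(\bx_\tau)-\ba,\qquad \by_\tau:=\bx_\tau-(E-\tau)\gamma\ba .
\]
Then $\by_0=\bw-\eta\ba$, $\by_E=\bx_E$ and $\by_{\tau+1}=\by_\tau-\gamma\bd_\tau-\gamma\bz_\tau$, where $\bz_\tau$ is the error of the batch estimate at step $\tau$.

Let $\beta:=h(0)-h(\bw)+\langle\ba,\bw\rangle$, which is nonnegative by convexity. The subgradient inequalities at $\bx_\tau$ and at $\bw$ give
\[
h(0)\ \ge\ h(\bx_\tau)-\langle\ba+\bd_\tau,\bx_\tau\rangle\ \ge\ h(\bw)-\langle\ba,\bw\rangle-\langle\bd_\tau,\bx_\tau\rangle,
\]
that is, $-\langle\bd_\tau,\bx_\tau\rangle\le\beta$. For $\tau\in[E]$ we have $1\le E-\tau\le E$ and $\|\ba\|,\|\ba+\bd_\tau\|\le L$, so
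\begin{align*}
\|\by_\tau-\gamma\bd_\tau\|^2-\|\by_\tau\|^2
&=-2\gamma\langle\bd_\tau,\bx_\tau\rangle+\gamma^2\big(2(E-\tau)\langle\bd_\tau,\ba\rangle+\|\bd_\tau\|^2\big)\\
&\le2\gamma\beta+\gamma^2(E-\tau)\big(\|\ba+\bd_\tau\|^2-\|\ba\|^2\big)\\
&\le2\gamma\beta+\gamma\eta\,(L^2-\|\ba\|^2)\ =:\ c .
\end{align*}
The number $c$ is deterministic and nonnegative. Given $\bx_\tau$, Lemma~\ref{lem:noise} applies to $-\gamma\bz_\tau$ with $\nu=\gamma^2\sigma_g^2/B_g=V/E$. Hence
\[
\E\exp\frac{\|\by_{\tau+1}\|^2}{u+4(\tau+1)\nu}
\le\E\exp\frac{\|\by_\tau\|^2+c+\nu}{u+4\tau\nu}
\le e^{(c+\nu)/u}\;\E\exp\frac{\|\by_\tau\|^2}{u+4\tau\nu}.
\]
Chaining these $E$ inequalities bounds the left side of the lemma by $\exp\big((\|\by_0\|^2+Ec+V)/u\big)$. Finally, the terms in $\ba$ cancel:
\[
\|\by_0\|^2+Ec=\|\bw-\eta\ba\|^2+2\eta\beta+\eta^2(L^2-\|\ba\|^2)
=\|\bw\|^2-2\eta\,[h(\bw)-h(0)]+\eta^2L^2.\qedhere
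\]
\end{proof}

\section{Proof for Result of Federated Learning with Full or Partial Participation}\label{sup:proof}

\begin{proof}[Proof for Main theorem~\ref{thm:main}]
Write
\[
\Delta_k:=\sum_{i\in\calI_k}\pi_{k,i}\,[h_{k,i}(\bw_k)-h_{k,i}(\bw^*)],
\qquad
\rho:=2\sigma_\zeta\sqrt{\frac{2\ln(12Km/\delta)}{B_\zeta}} .
\]
In this notation, \eqref{eq:eps} says that
\begin{equation}\label{eq:budget}
\frac{\epsilon'}2+\rho+2C\ln\frac{32}\delta\ \le\ \lambda=\frac\epsilon2 .
\end{equation}
Steps~1 and~2 produce four events, each failing with probability at most $\delta/4$. Step~3 is a deterministic argument on their intersection.

\medskip\noindent\textbf{Step 1: Bound the optimization error.}
Let $R_k:=\|\bw_k-\bw^*\|^2$. Let $\calF_k$ be generated by everything drawn before the local updates of round $k$; it determines $\bw_k$, $\calI_k$, $\bpi_k$ and the $h_{k,i}$. By \eqref{eq:average} and convexity, $R_{k+1}\le\sum_i\pi_{k,i}\|\bw^{(i)}_{k,E}-\bw^*\|^2$. Apply H\"older's inequality $\E\prod_iZ_i^{\pi_{k,i}}\le\prod_i(\E Z_i)^{\pi_{k,i}}$ conditionally on $\calF_k$, and then Lemma~\ref{lem:local} to each client. For fixed $u>0$ and $V=\eta^2L^2\sg^2$, this gives
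\[
\E[e^{X_k}\mid\calF_k]\le1,\qquad\text{where}\quad
X_k:=\frac{R_{k+1}}{u+4V}-\frac{R_k-2\eta\Delta_k+\eta^2L^2+V}{u}.
\]
As $X_k$ is $\calF_{k+1}$-measurable, $\E\exp(\sum_{k\in[K]}X_k)\le1$. By Markov's inequality, $\sum_kX_k\le\ell:=\ln(4/\delta)$ with probability at least $1-\delta/4$. Multiply by $u$, drop the term in $R_K$, and use $R_k\le D^2$:
\begin{align*}
2\eta\sum_{k\in[K]}\Delta_k
&\le R_0+K(\eta^2L^2+V)+\frac{4V}{u+4V}\sum_{k=1}^{K-1}R_k+u\ell\\
&\le D^2+K(\eta^2L^2+V)+\frac{4VKD^2}{u}+u\ell .
\end{align*}
For $u=2D\sqrt{VK/\ell}$, the last two terms sum to $4D\sqrt{VK\ell}$. Dividing by $2\eta K$ and using \eqref{eq:epsprime}, we get
\begin{equation}\label{eq:opt}
\frac1K\sum_{k\in[K]}\Delta_k\le\frac{\epsilon'}2 .
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the estimation and sampling errors.}

\smallskip\noindent\textbf{2.1: estimation.}
Let $z$ be the error in one entry of $\hf_k$ or $\hg_k$. Condition on $\bw_k$ and $\calI_k$, and apply Lemma~\ref{lem:noise} with $\bx=0$, $\nu=\sigma_\zeta^2/B_\zeta$ and $u=4\nu$. This gives $\E e^{z^2/(8\nu)}\le e^{1/4}<3/2$, so $\Pr(|z|>\rho)\le\frac32\cdot\frac{\delta}{12Km}$. Thus, with probability at least $1-\delta/4$, all $2Km$ value estimates are accurate to within $\rho$.

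\smallskip\noindent\textbf{2.2: sampling.}
Let $Y_k:=F(\bw_k)-\max_{i\in\calI_k}f_i(\bw_k)\ge0$, and define $Y_k'$ in the same way from $G$ and the $g_i$. Suppose $m<n$ and condition on $\bw_k$. For $0<t\le\sigma$, Assumption~\ref{as:gap} says that the number $j$ of clients with $F(\bw_k)-f_i(\bw_k)<t$ is at least $nt/\sigma$. The event $Y_k\ge t$ requires $\calI_k$ to miss all of them, which has probability
\[
\prod_{l=0}^{j-1}\Big(1-\frac m{n-l}\Big)_+\le(1-r)^j\le e^{-t/C}.
\]
For $t>\sigma$ the event is impossible. So $Y_k/C$ is stochastically dominated by a standard exponential variable, and $\E e^{Y_k/(2C)}\le2$. By Markov's inequality, $\sum_{k\in[K]}e^{Y_k/(2C)}\le8K/\delta$ with probability at least $1-\delta/4$. The same holds for $Y'_k$. On these two events, Jensen's inequality gives
\begin{equation}\label{eq:sampling}
\frac1{|A|}\sum_{k\in A}Y_k\le2C\ln\frac{8K}{\delta|A|},\qquad
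\frac1{|A|}\sum_{k\in A}Y'_k\le2C\ln\frac{8K}{\delta|A|}
\qquad\text{for all nonempty }A\subseteq[K].
\end{equation}
If $m=n$, then $Y_k=Y'_k=0$ and \eqref{eq:sampling} is trivial.

\medskip\noindent\textbf{Step 3: Establish the final bounds.}
Let $\ba\in\R^m$ and $\bp=\softmax(\alpha\ba)$. Then $\alpha(\max_ja_j-a_i)\le\ln(1/p_i)$ for each $i$, and $\sum_ip_i\ln(1/p_i)\le\ln m$ by Jensen's inequality. Since $\alpha\ge2\ln m/\epsilon'$,
\begin{equation}\label{eq:softmax}
\max_ja_j\le\langle\bp,\ba\rangle+\epsilon'/2 ,
\end{equation}
the case $m=1$ being trivial.

Put $\Gamma_k:=\Delta_k+\rho+Y_k$. By \eqref{eq:opt}, \eqref{eq:sampling} with $A=[K]$, and \eqref{eq:budget}, the mean of $\Gamma_k$ over $[K]$ is at most $\lambda$. For $k\notin\calS$, the inequalities $g_i(\bw^*)\le0$ and $Y_k\ge0$ give $\Gamma_k\ge\langle\bq_k,\hg_k\rangle>\lambda$. Therefore \emph{$\calS$ is nonempty, and the mean of $\Gamma_k$ over $\calS$ is at most $\lambda$.}

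For $k\in\calS$, Step~2.1 and \eqref{eq:softmax} give
\begin{align*}
F(\bw_k)&\le\langle\bp_k,\hf_k\rangle+\epsilon'/2+\rho+Y_k\le F(\bw^*)+\Gamma_k+\epsilon'/2+\rho,\\
G(\bw_k)&\le\langle\bq_k,\hg_k\rangle+\epsilon'/2+\rho+Y'_k\le\lambda+\epsilon'/2+\rho+Y'_k ,
\end{align*}
where the first line uses $\langle\bp_k,\hf_k\rangle\le F(\bw^*)+\Delta_k+\rho$. Average over $\calS$, and use the convexity of $F$ and $G$, \eqref{eq:sampling} with $A=\calS$, and \eqref{eq:budget}:
\begin{align*}
F(\overline{\bw}_K)-F(\bw^*)&\le\lambda+\frac{\epsilon'}2+\rho\le\epsilon,\\
G(\overline{\bw}_K)&\le\lambda+\frac{\epsilon'}2+\rho+2C\ln\frac8{\delta\kappa}
\le\epsilon+2C\ln\frac1{4\kappa}\le\epsilon+4C\ln\frac1{2\kappa}.
\end{align*}
The last inequality holds because $\kappa^2\le\kappa$.
\end{proof}

\section{Discussion on the Constant for a Single Local Update}\label{sup:single}

This appendix plays no part in the proof above. For $m=n$ and $E=1$, Main theorem~4.6 of \citet{luo2026softmax} asserts the conclusion of Main theorem~\ref{thm:main} with equality in \eqref{eq:eps} and
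\begin{equation}\label{eq:single}
\eta=\frac{D}{2L\sqrt K},\qquad
\epsilon'=\frac{2DL}{\sqrt K}\left[1+\sg^2\Big(3+\frac{8\ln(8/\delta)}K\Big)+\sg\sqrt{8\ln(8/\delta)}\right].
\end{equation}
Step~3.2 of its proof loses a factor of two: $D^2/(2\eta)+2\eta L^2K=2DL\sqrt K$ is carried forward as $\frac K2\cdot\frac{2DL}{\sqrt K}$.

\medskip\noindent\textbf{The statement holds if the leading $1$ is replaced by $5/4$.}
For this $\eta$, the right side of \eqref{eq:epsprime} equals $\frac{2DL}{\sqrt K}\big[\frac54+\frac14\sg^2+2\sg\sqrt{\ln(4/\delta)}\big]$. The corrected $\epsilon'$ is at least this large, so Main theorem~\ref{thm:main} applies.

\medskip\noindent\textbf{The statement fails as printed.}
Take $n=1$, $K\ge17$, $d=K-1$, and
\[
\Theta=[0,d^{-1/2}]^d,\qquad f_1(\bw)=d^{-1/2}\sum_jw_j,\qquad g_1(\bw)=\max_jw_j,\qquad \bw_0=d^{-1/2}\mathbf 1 .
\]
Then $D=L=1$ and $\bw^*=0$. Let $\nabla g_1(\bw)$ be the basis vector of the first maximal coordinate. Let the oracles be exact, so that all positive $\sigma_g,\sigma_\zeta$ are admissible. As these tend to zero, the threshold $\lambda=\epsilon/2$ prescribed by \eqref{eq:single} decreases to $K^{-1/2}$. Choose them so that $K^{-1/2}\le\lambda<d^{-1/2}$; then $\epsilon<2d^{-1/2}\le1/2$.

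In each of the first $d$ rounds, some coordinate still equals $d^{-1/2}>\lambda$, and the algorithm lowers it by $\eta=1/(2\sqrt K)$. Hence $\bw_{K-1}=(d^{-1/2}-\eta)\mathbf 1$. This point passes the test, because $d^{-1/2}-\eta\le K^{-1/2}$. All iterates lie in $\Theta$, the set $\calS$ is $\{K-1\}$, and
\[
F(\overline{\bw}_K)-F(\bw^*)=1-\eta\sqrt d>\tfrac12>\epsilon .
\]

\section{Related Work}\label{sup:related}

\textbf{Switching Gradient Methods.}
The switching rule, and the comparison of accepted with rejected rounds in Step~3, go back to \citet{polyak1967}. Stochastic versions with large-deviation bounds appear in \citet{bayandina2017} and \citet{lan2020}. Recent work adds variance reduction to the constraint estimate, for an expectation constraint \citep{luo2026unified} and for client-averaged objectives and constraints with one step per round \citep{upadhyay2026}. Those results concern different algorithms. Inequality \eqref{eq:softmax} is the usual entropy-smoothing bound \citep{nesterov2005}, and the function $\max_jw_j$ of Appendix~\ref{sup:single} comes from the classical lower bound for subgradient methods \citep{nesterov2018}.

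The closest work is \citet{luo2026softmax}, to whom the algorithm, the assumptions and the theorem are due. We also reuse four of their devices, each proved again above: the H\"older step of Lemma~\ref{lem:noise}, which they apply to sums of noise vectors; the three-point inequality $-\langle\bd_\tau,\bx_\tau\rangle\le\beta$; the exponential tail of $Y_k$; and the Markov--Jensen bound \eqref{eq:sampling}, which they apply to the constraint only.

\medskip\noindent\textbf{High-Probability Analysis.}
The two-case proof of \eqref{eq:mgf} is standard; see \citet{lan2012}. Bounding the exponential moment of the descent inequality directly, with weights that decrease over time, is the approach of \citet{ene2022} and \citet{liu2023} for mirror descent. Lemma~2.2 of the latter is close to our Lemma~\ref{lem:noise}. We vary the weights only inside a round, since the output is an unweighted average across rounds.

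\medskip\noindent\textbf{Local Updates.}
Treating each trajectory separately and combining the endpoints by convexity is familiar from string-averaging methods \citep{oliveira2016}. Auxiliary sequences are also common, for example the perturbed iterates of \citet{mania2017} and the moving reference points of \citet{mishchenko2020}. The ingredient we have not seen elsewhere is the shift by the remaining multiple of the initial subgradient, together with the drift-free inequality of Lemma~\ref{lem:local} that it yields.

\end{document}
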